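# A short proof of the Monteiro–Svaiter convergence rate for inexact proximal point methods in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a new proof of the convergence rate theorem of Monteiro and Svaiter for their framework of inexact proximal point methods with relative error tolerance $\sigma$, applied to a proper closed convex function that attains its minimum. The proof uses no potential function and no weighted combination of inequalities. It applies the subgradient inequality at an optimal solution for just one iteration. The outcome is a single estimate which implies both parts of their theorem, improves the constants, and also covers the endpoint $\sigma=1$. For $\sigma=0$, it gives the known tight bounds for the exact proximal point method.

## 1 Introduction

This paper concerns the framework of inexact proximal point methods for convex optimization (IPP-CO) of Monteiro and Svaiter [7], a special case of the hybrid proximal extragradient method [8]. Its $k$-th iteration takes a step $x_k=x_{k-1}-\lambda_kv_k$, where $v_k$ is an $\varepsilon_k$-subgradient of the objective function $f$ at $x_k$ and $\varepsilon_k$ obeys a relative error criterion with tolerance $\sigma<1$. The main result of [7], Theorem 2.5, bounds the gap $f(x_k)-f^*$ and the size of one of the first $k$ residuals $(v_i,\varepsilon_i)$. The bounds depend on $\sigma$, the stepsizes, and the distance $d_0$ from $x_0$ to the solution set, which is assumed nonempty.

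Under the same assumptions, and for every $\sigma\in[0,1]$, we prove that

$$f(x_k)-f^*\le m\,d_0-\Big(1-\frac\sigma2\Big)\Lambda_k m^2,\qquad\text{where}\quad m=\min_{j\le k}\|v_j\|,\quad \Lambda_k=\sum_{j=1}^k\lambda_j .$$

Maximizing the right-hand side over $m$ bounds the gap, and the fact that the gap is nonnegative bounds $m$. The idea of the proof is to wait for the first iteration at which the distance to a solution decreases by at most $m$ times the stepsize. Before that iteration, the distance decreases quickly by definition. At that iteration, the remaining distance bounds the gap. After it, only the descent of $f$ is needed.

The simplest earlier proof of the theorem that we know is the one in [7]. It shows that the potential $\Lambda_k(f(x_k)-f^*)+\|x_k-x^*\|^2/2$ decreases, by combining two inequalities per iteration with suitable weights. For the exact method this argument goes back to Güler [5], and it is now standard for gradient methods (see [1]). A different proof of the function value rate for the proximal gradient method, based on the convex conjugate, is given in [6]. Computer-assisted analyses of inexact proximal methods are developed in [2].

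Tight constants are known when $\sigma=0$. Taylor, Hendrickx and Glineur [9] obtained the one for the gap, and Gu and Yang [4] the one for the residual, both from semidefinite programming certificates. Berg Thomsen et al. [3] recently gave a short proof of both by means of a potential function. We recover these two bounds as a special case. We have not found the above estimate for $\sigma>0$, or our argument for it, in the literature.

Subsection 1.1 fixes the notation. Section 2 recalls the framework, gives the entire proof, and compares it with the earlier one. Section 3 treats the exact method, and Section 4 contains final remarks. Appendix A shows that our constants cannot be replaced by better ones depending on $\sigma$ alone.

### 1.1 Notation

We work in a finite dimensional real space $\mathcal X$ with inner product $\langle\cdot,\cdot\rangle$ and associated norm $\|\cdot\|$, and we write $\mathbb N=\{1,2,\dots\}$. For a proper function $f:\mathcal X\to\mathbb R\cup\{+\infty\}$, the set where $f$ is finite is $\operatorname{dom}f$. For $\varepsilon\ge0$, the inclusion $v\in\partial_\varepsilon f(y)$ means that

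$$f(x)\ge f(y)+\langle v,x-y\rangle-\varepsilon,\qquad\forall x\in\mathcal X. \tag{1}$$

It forces $y\in\operatorname{dom}f$. We abbreviate $\partial_0f$ to $\partial f$.

## 2 The framework and its convergence rate

Consider the problem

$$f^*=\inf\{f(x):x\in\mathcal X\} \tag{2}$$

under the assumptions made in [7]:

**O.1)** $f$ is proper, closed and convex;

**O.2)** the set $X^*$ of minimizers of $f$ is nonempty.

The methods under study have the following form.

> **IPP-CO Framework** [7]:
>
> 0) Fix $x_0\in\mathcal X$ and $\sigma\in[0,1]$, and start with $k=1$;
>
> 1) select $\lambda_k>0$, $x_k\in\mathcal X$ and $\varepsilon_k\ge0$ satisfying
> $$v_k:=\frac{x_{k-1}-x_k}{\lambda_k}\in\partial_{\varepsilon_k}f(x_k),\qquad 2\lambda_k\varepsilon_k\le\sigma\|x_k-x_{k-1}\|^2; \tag{3}$$
>
> 2) increase $k$ by one and repeat step 1.
>
> **end**

This statement differs from the one in [7] in two respects. First, it admits $\sigma=1$. Second, [7] writes the inequality in (3) with some $\sigma_k\in[0,\sigma]$ in place of $\sigma$, which is an equivalent requirement.

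Let $d_0$ be the distance from $x_0$ to $X^*$, and set

$$\theta:=1-\frac\sigma2\in\Big[\frac12,1\Big],\qquad \Lambda_0:=0,\qquad\Lambda_k:=\sum_{j=1}^k\lambda_j .$$

We need one lemma. It says that a step which makes little progress towards a point $x$ ends at a value not much larger than $f(x)$.

**Lemma 2.1.** *Let $j\in\mathbb N$, $0\le m\le\|v_j\|$ and $x\in\operatorname{dom}f$. If*

$$\|x_j-x\|\ge\|x_{j-1}-x\|-\lambda_jm, \tag{4}$$

*then*

$$f(x_j)-f(x)\le m\|x_{j-1}-x\|-\theta\lambda_jm^2. \tag{5}$$

*Proof.* Let $a=\|x_{j-1}-x\|$ and $b=\|x_j-x\|$. The triangle inequality gives $a+b\ge\lambda_j\|v_j\|\ge\lambda_jm$. Together with (4), this yields $b\ge|a-\lambda_jm|$. By (1), (3) and the identity $x_{j-1}-x=(x_j-x)+\lambda_jv_j$,

$$\begin{aligned}
2\lambda_j\,[f(x_j)-f(x)]&\le2\lambda_j\langle v_j,x_j-x\rangle+\sigma\lambda_j^2\|v_j\|^2\\
&=a^2-b^2-(1-\sigma)\lambda_j^2\|v_j\|^2\\
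&\le a^2-(a-\lambda_jm)^2-(1-\sigma)\lambda_j^2m^2=2\lambda_j\,(ma-\theta\lambda_jm^2).\qquad\square
\end{aligned}$$

The main result follows by choosing the right iteration at which to take $x$ optimal.

**Theorem 2.2.** *Consider the IPP-CO framework under O.1 and O.2. Let $k\in\mathbb N$, and let $i\le k$ be an index attaining $m:=\min_{1\le j\le k}\|v_j\|$. Then*

$$f(x_k)-f^*\le m\,d_0-\theta\Lambda_km^2. \tag{6}$$

*Consequently,*

$$f(x_k)-f^*\le\frac{d_0^2}{4\theta\Lambda_k},\qquad\|v_i\|\le\frac{d_0}{\theta\Lambda_k},\qquad\varepsilon_i\le\frac{\sigma d_0^2\lambda_i}{2\theta^2\Lambda_k^2}. \tag{7}$$

*Proof.* Take $x^*\in X^*$ with $\|x_0-x^*\|=d_0$, and let $\ell$ be the first index $j$ for which (4) holds with $x=x^*$. Since $\|x_i-x_{i-1}\|=\lambda_im$, the index $i$ qualifies by the triangle inequality, so $\ell$ exists and $\ell\le k$. Every step $j<\ell$ reduces the distance to $x^*$ by more than $\lambda_jm$. Hence

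$$\|x_{\ell-1}-x^*\|\le d_0-m\Lambda_{\ell-1}\le d_0-\theta m\Lambda_{\ell-1}.$$

Apply Lemma 2.1 with $x=x^*$ for $j=\ell$, and with $x=x_{j-1}$ for $\ell<j\le k$, in which case (4) is trivial. Adding these inequalities gives

$$f(x_k)-f^*\le m\|x_{\ell-1}-x^*\|-\theta m^2(\Lambda_k-\Lambda_{\ell-1})\le m\,d_0-\theta\Lambda_km^2,$$

which is (6).

As a quadratic in $m$, the right-hand side of (6) is at most $d_0^2/(4\theta\Lambda_k)$. It is also nonnegative because $f(x_k)\ge f^*$, so $m\le d_0/(\theta\Lambda_k)$. Finally, (3) gives $\varepsilon_i\le\sigma\lambda_im^2/2$. This proves (7). $\square$

The theorem of Monteiro and Svaiter is a weakening of (7).

**Corollary 2.3** ([7, Theorem 2.5]). *Consider the IPP-CO framework under O.1 and O.2, with $\sigma<1$, and let $\Theta_k:=\sum_{j=1}^k\lambda_j\Lambda_j$. Then, for every $k\in\mathbb N$:*

*a) $f(x_k)-f^*\le d_0^2/(2\Lambda_k)$;*

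*b) $v_k\in\partial_{\varepsilon_k}f(x_k)$, and some $i\le k$ satisfies*

$$\|v_i\|\le\frac{d_0}{(1-\sigma)^{1/2}\Theta_k^{1/2}},\qquad\varepsilon_i\le\frac{\sigma d_0^2\lambda_i}{2(1-\sigma)\Theta_k}.$$

*Proof.* The inclusion is part of (3). The bounds follow from (7), since $4\theta\ge2$, $\theta^2\ge1-\sigma$ and $\Lambda_k^2=\sum_{j=1}^k\lambda_j\Lambda_k\ge\Theta_k$. $\square$

We close the section by comparing this proof with the potential function proof in [7], which is itself short.

First, the two proofs start from the same point. The first two lines of the display in the proof of Lemma 2.1 are the classical three-point inequality for a proximal step (see [5] and [7, Lemma 2.2]). The new ingredients are the test (4) and the index $\ell$, both of which are handled by the triangle inequality.

Second, the earlier proof uses (1) a total of $2k-1$ times: at $x^*$ with weight $\lambda_j$ for every $j$, and at $x_{j-1}$ with weight $\Lambda_{j-1}$ for every $j\ge2$. It then extracts the residual bound from the sum $\sum_j\lambda_j\Lambda_j\|v_j\|^2$. On any given run, the present proof uses (1) only $k-\ell+1\le k$ times, always with weight one, and just once at $x^*$. The potential, its weights and the weighted residual sum (Lemmas 2.3 and 2.4 of [7]) are not needed.

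Third, the conclusion is stronger. The first bound in (7) improves a) by the factor $2-\sigma$. The bounds in b) tend to infinity as $\sigma\uparrow1$, whereas (7) gives $\|v_i\|\le2d_0/\Lambda_k$ for all $\sigma\in[0,1]$.

## 3 Application: The exact proximal point method

For $\sigma=0$, condition (3) reads $v_k\in\partial f(x_k)$, and the framework becomes the exact proximal point method. In this case, Theorem 2.2 yields the tight bounds of [9, Theorem 4.1] and [4, Theorem 4.1].

**Corollary 3.1.** *Assume O.1, O.2 and $\sigma=0$. Then, for every $k\in\mathbb N$,*

$$f(x_k)-f^*\le\frac{d_0^2}{4\Lambda_k},\qquad\|v_k\|\le\frac{d_0}{\Lambda_k}.$$

*Proof.* Monotonicity of $\partial f$ gives

$$0\le\langle v_j-v_{j+1},x_j-x_{j+1}\rangle=\lambda_{j+1}\langle v_j-v_{j+1},v_{j+1}\rangle,$$

so $\|v_{j+1}\|\le\|v_j\|$ by the Cauchy–Schwarz inequality. Theorem 2.2 therefore applies with $i=k$ and $\theta=1$. $\square$

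Two connections with earlier work should be noted. First, the certificate in [4] also splits the run at an index. That index is determined by the stepsizes alone, and every iteration up to it is compared with $x^*$, each with its own multiplier.

Second, for $\sigma=0$ inequality (6) can also be deduced from Güler's estimate [5],

$$\|x_k-x^*\|^2+2\Lambda_k(f(x_k)-f^*)+\Lambda_k^2\|v_k\|^2\le\|x_0-x^*\|^2.$$

One multiplies by $\|v_k\|^2$, uses $f(x_k)-f^*\le\|v_k\|\,\|x_k-x^*\|$, and takes square roots. In the exact case, our contribution is thus only the proof. This deduction relies on $v_k$ being an exact subgradient and the shortest of $v_1,\dots,v_k$, and both properties can fail when $\sigma>0$.

## 4 Concluding Remarks

The proof of (6) never uses the optimality of $x^*$. Convexity, closedness and finite dimension serve only to provide a point of $X^*$ nearest to $x_0$. Hence, if $f$ is any proper function on a real inner product space and (3) holds at every iteration with $\sigma\in[0,1]$, the same proof gives

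$$f(x_k)\le f(x)+m\|x_0-x\|-\theta\Lambda_km^2,\qquad\forall x\in\operatorname{dom}f,$$

with $m$ as in Theorem 2.2. For $k=1$, this follows directly from (1), (3) and the Cauchy–Schwarz inequality. The content of Theorem 2.2 is therefore that $k$ iterations obey the same bound as a single iteration with stepsize $\Lambda_k$ and residual norm $m$.

The examples in Appendix A have $k=1$. For $\sigma>0$ and $k\ge2$, we do not claim that (7) is tight for each prescribed sequence of stepsizes.

## A Sharpness of the constants

This appendix is not needed for any of the proofs above.

**Proposition A.1.** *Let $\mathcal X=\mathbb R$ and $k=1$.*

*a) For every $\sigma\in[0,1)$, some instance with $d_0>0$ attains the first bound in (7).*

*b) For every $\sigma\in[0,1]$, some instance with $d_0>0$ attains the second and third bounds in (7).*

*Proof.* In both cases take $\lambda_1=1$, $x_1=x_0-1$ and $\varepsilon_1=\sigma/2$. Then $v_1=1$, and the inequality in (3) holds. By (1), the inclusion in (3) holds provided that

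$$f(x_1)=x_1+\sigma/2\qquad\text{and}\qquad f(x)\ge x,\quad\forall x\in\mathbb R. \tag{8}$$

For a), let $f(x)=\theta|x|/(1-\sigma)$ and $x_0=2\theta$. Then $x_1=1-\sigma$ and $f(x_1)=\theta$, and (8) holds because $\theta\ge1-\sigma$. Since $d_0=2\theta$, we get $f(x_1)-f^*=\theta=d_0^2/(4\theta)$.

For b), let $f(x)=\max\{x,0\}$ and $x_0=\theta$. Then $x_1=-\sigma/2$, and (8) holds. Since $d_0=\theta$, we get $|v_1|=d_0/\theta$ and $\varepsilon_1=\sigma d_0^2/(2\theta^2)$. $\square$

The instances in a) are also admissible for the tolerance $\sigma=1$. Letting their parameter tend to $1$ shows that the first constant in (7) cannot be improved at $\sigma=1$ either.

## References

[1] N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[2] M. Barré, A. B. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041, 2020.

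[3] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

[4] G. Gu and J. Yang. Tight convergence rate in subgradient norm of the proximal point algorithm. arXiv:2301.03175, 2023.

[5] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29(2):403–419, 1991.

[6] D. H. Gutman and J. F. Peña. Convergence rates of proximal gradient methods via the convex conjugate. arXiv:1801.02509, 2018.

[7] R. D. C. Monteiro and B. F. Svaiter. Convergence rate of inexact proximal point methods with relative error criteria for convex optimization. Manuscript, Optimization Online, August 2010 (revised December 2011).

[8] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7(4):323–345, 1999.

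[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27(3):1283–1313, 2017.
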